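\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\title{Constructing Partial-Derivative Markov Chains\\ from Linear Recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Engelen, P\'erez, and Rao state that every partial derivative of a reachability value function of a parametric Markov chain (pMC) is an affine image of a value function of a simple pMC of quasi-polynomial size. Their statement omits a denominator, and we show that it is false without it. We give a short, elementary proof of the statement with the denominator restored, and we lower the size from quasi-polynomial to polynomial. The numerator and the denominator of the derivative are produced by a linear recurrence, and a Markov chain can simulate such a recurrence by remembering a sign. When the derivative is a polynomial, as it is for all acyclic pMCs, we obtain the identity as originally stated, again with polynomial size. We also give a direct polynomial-time reduction from monotonicity to the never-worse relation, which was the intended application.

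\medskip
\noindent\textbf{\textit{Keywords---}} Markov chains, Parameters, Monotonicity, Partial derivatives.
\end{abstract}

\section{Introduction}

Markov chains are a standard model for systems that make random choices. When some probabilities are unknown, one can label the transitions with polynomials in real parameters. The result is a parametric Markov chain (pMC)~\cite{daws}. The probability $g_i$ of reaching a target from state $i$ is then a rational function of the parameters, called the value function of $i$.

Two properties of value functions are used to speed up the analysis of pMCs. Monotonicity~\cite{spel} asks whether increasing a parameter can never decrease $g_i$. The never-worse relation (NWR)~\cite{leroux,epr23} asks whether $g_i\le g_j$ for all admissible parameter values. The second problem has a simple reduction to the first~\cite{spel}. To go in the other direction, Engelen, P\'erez, and Rao~\cite{epr} represent derivatives by pMCs. Their main result~\cite[Theorem~10]{epr} says the following. Given a pMC $\M$ with $n$ states and labels of degree at most $d$, a state $i$, and a parameter $x_k$, one can compute $N\in\mathbb{N}_{>0}$, $\beta\in\Q$, and a simple pMC $\M'$ with value functions $\vec{g'}$, all of size $|\M|^{O(\log(nd))}$, such that
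\begin{equation}\label{eq:claim}
  \frac{\partial g_i}{\partial x_k}=\beta+Ng'_1 .
\end{equation}
They leave open whether polynomial size is possible. Their proof combines fraction-free Gaussian elimination, elimination of divisions, depth reduction for arithmetic circuits, the Baur--Strassen theorem, the theorem of Ben-Or and Cleve, and an inductive use of a rewriting trick of Chonev.

This statement needs a correction. The right-hand side of~\eqref{eq:claim} is bounded on the open unit cube, but the left-hand side need not be (Example~\ref{ex:unbounded}). The cause is that \cite[Theorem~9]{epr} expresses the derivative as a \emph{quotient} of two polynomials, whereas \cite[Lemma~2]{epr} turns a \emph{single} polynomial into an acyclic pMC. What the argument supports is that a numerator and a denominator of the derivative each have the form $\beta+Ng'_1$.

\paragraph{Contributions.}
We prove this corrected statement for every pMC whose value functions are defined, with polynomial size and in polynomial time (Theorem~\ref{thm:main}). The proof consists of two short lemmas and uses none of the six tools listed above. Our denominator is positive on all graph-preserving valuations, and it equals $1$ for acyclic pMCs.

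We add two independent complements. First, \eqref{eq:claim} itself can be achieved with polynomial size whenever the derivative is a polynomial (Theorem~\ref{thm:poly}). This covers every case in which an acyclic chain, such as the one built in~\cite{epr}, can satisfy~\eqref{eq:claim}. Second, monotonicity reduces to the NWR without any derivatives (Theorem~\ref{thm:reduction}).

The ingredients are known, and our contribution is their combination. The linear system for the derivative is that of Heck et al.~\cite[Section~3]{heck}. We solve it with the Faddeev--LeVerrier recurrence (see~\cite[Chapter~IV]{gantmacher}). That determinants can be written as products of small matrices is classical~\cite{berkowitz,mv}; see \cite[Corollary~2.5]{ikenmeyer} for a derivation from trace identities. Our passage from signed matrices to probabilities is a parametric variant of Turakainen's conversion of weighted automata into stochastic ones~\cite{turakainen}. The pairs of complementary states we use for it also appear in \cite[Lemma~2]{epr}.

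\section{Preliminaries}

We mostly adopt the notation of~\cite{epr}. The parameters are $\vec{x}=(x_1,\dots,x_m)$.

\subsection{Matrices}
We write $\I$ for an identity matrix and $\vec{e}_j$ for the $j$-th unit vector. The \emph{adjugate} $\adj(X)$ of a square matrix $X$ is the transpose of its matrix of cofactors, so $X\adj(X)=\adj(X)X=\det(X)\I$. If $X$ depends on a variable $t$, then cofactor expansion and the chain rule give Jacobi's formula $\frac{d}{dt}\det(X)=\tr\bigl(\frac{dX}{dt}\adj(X)\bigr)$.

\subsection{Parametric Markov chains}
A \emph{pMC} $\M=(S,P)$ has states $S=\{1,\dots,n\}$ and labels $p_{ij}=P(i,j)\in\Q[\vec{x}]$. Its \emph{transitions} are the pairs with a nonzero label. A valuation $\vec{v}\in\mathbb{R}^m$ is \emph{graph preserving} if every nonzero label takes a value in $(0,1]$ and the values leaving each state sum to $1$. The pMC is \emph{simple} if its graph-preserving valuations are exactly the points of $(0,1)^m$.

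We use the usual normal form: there is an absorbing target $\top=n$, an absorbing sink $\bot=n-1$, and a path to $\top$ from every state other than $\bot$. The pMC is \emph{acyclic} if its only cycles are the loops on $\top$ and $\bot$. A \emph{guard} for $x_j$ is an extra state, without incoming transitions, that moves to $\top$ with label $x_j$ and to $\bot$ with label $1-x_j$. Its only role is to force $0<x_j<1$.

\paragraph{Sizes.} Polynomials are written as sums of monomials, with coefficients in binary and exponents in unary. The size $|\M|\ge n+m$ is the length of the resulting description of $\M$.

\section{Value functions and their derivatives}

Fix a pMC $\M$. Let $A$ be the matrix $(p_{ij})$ with the rows of $\bot$ and $\top$ set to zero. The \emph{value functions} $\vec{g}\in\Q(\vec{x})^n$ and the polynomial $D$ are defined by
\begin{equation}\label{eq:reach}
  (\I-A)\vec{g}=\vec{e}_n, \qquad D=\det(\I-A).
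\end{equation}
For $\vec{g}$ to be defined, $D$ must be a nonzero polynomial, and we assume this throughout. The assumption holds as soon as there is a graph-preserving valuation $\vec{v}$. Indeed, the chain instantiated at $\vec{v}$ is absorbed almost surely, so $A(\vec{v})$ has spectral radius less than $1$. Thus $\det(\I-tA(\vec{v}))$ has no zero for $t\in[0,1]$. As it equals $1$ at $t=0$, we get $D(\vec{v})>0$. The number $g_i(\vec{v})$ is the probability of reaching $\top$ from $i$.

If $\M$ is acyclic, then $A$ is nilpotent. In that case $D=1$ and all $g_i$ are polynomials.

\subsection{From monotonicity to the never-worse relation}
We call $\M$ \emph{monotonically increasing} from $i$ in $x_k$ if $g_i(\vec{v})\le g_i(\vec{v}+\varepsilon\vec{e}_k)$ whenever $\varepsilon\ge0$ and both valuations are graph preserving. A state $j$ is \emph{never worse} than $i$, written $i\trianglelefteq j$, if $g_i(\vec{v})\le g_j(\vec{v})$ for every graph-preserving $\vec{v}$.

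Both decision problems are coETR-complete (see~\cite[Section~3.1]{epr}), so the interest lies in having an explicit reduction. The one in~\cite{epr} is quasi-polynomial and is stated for simple pMCs. The following one compares two copies of the system, an idea known in program verification as self-composition~\cite{barthe}.

\begin{theorem}\label{thm:reduction}
The monotonicity problem has a polynomial-time many-one reduction to the NWR problem that adds one parameter and at most doubles the number of states.
\end{theorem}
\begin{proof}
Take two copies of $\M$ that share $\top$ and $\bot$. In the second copy, replace $x_k$ by $x_k+x_0^2$, where $x_0$ is a new parameter. Expanding the labels takes polynomial time since exponents are in unary, and nonzero labels remain nonzero. The valuation $\vec{x}=\vec{v}$, $x_0=\eta$ is graph preserving for the new pMC if and only if both $\vec{v}$ and $\vec{v}+\eta^2\vec{e}_k$ are graph preserving for $\M$. The two copies $i,i'$ of the given state then have values $g_i(\vec{v})$ and $g_i(\vec{v}+\eta^2\vec{e}_k)$. Hence monotonicity is equivalent to $i\trianglelefteq i'$.
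\end{proof}

For simple pMCs, Corollary~\ref{cor:simple} will give a reduction that preserves simplicity and adds no parameter.

\subsection{Why a denominator is needed}
If $\M'$ is simple, then $\beta\le\beta+Ng'_1\le\beta+N$ on the open unit cube. This rules out~\eqref{eq:claim} in general.

\begin{example}\label{ex:unbounded}
Let state $1$ move to $\top$ with label $x_1$ and to state $2$ with label $1-x_1$. Let state $2$ move to $\bot$ with label $x_2$ and to state $1$ with label $1-x_2$. This pMC is simple, and
\[
  g_1=\frac{x_1}{x_1+x_2-x_1x_2},\qquad
  \frac{\partial g_1}{\partial x_1}=\frac{x_2}{(x_1+x_2-x_1x_2)^2}.
\]
At $x_1=x_2=t$ the derivative is $1/(t(2-t)^2)$, which is unbounded as $t\to0^+$. So no simple pMC of any size satisfies~\eqref{eq:claim}.
\end{example}

Assuming that the derivative is bounded does not repair the statement.

\begin{example}\label{ex:bounded}
The polynomial $h=(x_1-\frac12)^2+\sum_{j=1}^{m-1}(x_{j+1}-x_j^2)^2+x_m^2$ satisfies $0<h\le m+1$ on the compact set $[0,1]^m$. Let state $1$ move to $\top$ with label $x_0/(m+3)$, to $\bot$ with label $h/(m+3)$, and to itself with the remaining probability. With guards for $x_0,\dots,x_m$, this is a simple pMC of size $m^{O(1)}$. We have $g_1=x_0/(x_0+h)$, so $\partial g_1/\partial x_0=h/(x_0+h)^2\le1/h$ is bounded on the open cube. At $x_j=2^{-2^{j-1}}$ for $1\le j\le m$ we have $h=2^{-2^m}$, and the derivative tends to $2^{2^m}$ as $x_0\to0^+$. Thus~\eqref{eq:claim} forces $\beta+N\ge2^{2^m}$, which requires exponentially many bits.
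\end{example}

\section{Computing representations of derivatives}

We first recall a linear recurrence for the adjugate. We then simulate it with a pMC.

\subsection{Adjugates via a linear recurrence}
We include the standard proof of the following fact.

\begin{lemma}[Faddeev--LeVerrier]\label{lem:fl}
Let $B$ be an $r\times r$ matrix over $\Q[\vec{x}]$, and define
\begin{equation}\label{eq:fl}
  C_0=\I,\qquad C_\ell=\tfrac1\ell\tr(BC_{\ell-1})\,\I-BC_{\ell-1}\quad(1\le\ell<r).
\end{equation}
Then $C_{r-1}=\adj(B)$.
\end{lemma}
\begin{proof}
Write $\adj(\I+tB)=\sum_{\ell<r}X_\ell t^\ell$ and $\det(\I+tB)=\sum_{\ell\le r}c_\ell t^\ell$. Then $X_0=\I$. Also $X_{r-1}=\adj(B)$, because cofactors are homogeneous of degree $r-1$. Comparing coefficients in $(\I+tB)\adj(\I+tB)=\det(\I+tB)\I$ gives $X_\ell+BX_{\ell-1}=c_\ell\I$. Doing the same in Jacobi's formula gives $\ell c_\ell=\tr(BX_{\ell-1})$. So the $X_\ell$ satisfy~\eqref{eq:fl}.
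\end{proof}

\subsection{Polynomial-size partial-derivative chains}
The next lemma says that a pMC can run any linear recurrence.

\begin{lemma}\label{lem:chain}
Let $\vec{z}_0\in\Q^w$ and $T_1,\dots,T_L\in\Q[\vec{x}]^{w\times w}$ be given, and put $\vec{z}_\ell=T_\ell\vec{z}_{\ell-1}$. In polynomial time, we can compute $N\in\mathbb{N}_{>0}$ and an acyclic simple pMC with $2w(L+1)+m+2$ states, among them $s_1,\dots,s_w$, whose value functions $\vec{g'}$ satisfy
\[
  \vec{z}_L(u)=N\bigl(g'_{s_u}-\tfrac12\bigr)\qquad(1\le u\le w).
\]
\end{lemma}

We deduce the main theorem first and prove the lemma afterwards.

\begin{theorem}\label{thm:main}
Let $\M$ be a pMC with $n$ states, and let $\vec{g}$ and $D\not\equiv0$ be as in~\eqref{eq:reach}. Given $i\in S$ and $1\le k\le m$, we can compute in polynomial time $N\in\mathbb{N}_{>0}$, $\beta=-N/2$, and an acyclic simple pMC $\M'$ over $\vec{x}$ with $16n^3+m+2$ states, whose value functions $\vec{g'}$ satisfy
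\[
  D^2\,\frac{\partial g_i}{\partial x_k}=\beta+Ng'_1
  \qquad\text{and}\qquad
  D^2=\beta+Ng'_2 .
\]
In particular, $\M'$, $N$, and $\beta$ have size $|\M|^{O(1)}$, and~\eqref{eq:claim} holds if $\M$ is acyclic.
\end{theorem}
\begin{proof}
Write $\partial$ for $\partial/\partial x_k$. Differentiating~\eqref{eq:reach} gives $(\I-A)\partial\vec{g}-(\partial A)\vec{g}=\vec{0}$. Therefore
\begin{equation}\label{eq:block}
  B\vec{y}=\vec{e}_{2n},\qquad\text{where }
  B=\begin{bmatrix}\I-A&-\partial A\\0&\I-A\end{bmatrix}
  \text{ and }
  \vec{y}=\begin{bmatrix}\partial\vec{g}\\ \vec{g}\end{bmatrix}.
\end{equation}
Since $\det(B)=D^2$, the last column of $\adj(B)$ is $D^2\vec{y}$. Its $i$-th entry is $D^2\partial g_i$, and its last entry is $D^2g_n=D^2$.

By Lemma~\ref{lem:fl}, we obtain $\adj(B)$ in $L=2n-1$ steps of~\eqref{eq:fl}, and each step is linear in $C_{\ell-1}$. View $C_\ell$ as a vector $\vec{z}_\ell$ whose $w=4n^2$ coordinates are indexed by pairs. Then $\vec{z}_\ell=T_\ell\vec{z}_{\ell-1}$, where, with $\delta$ the Kronecker symbol,
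\[
  T_\ell\bigl((a,b),(a',b')\bigr)=\tfrac1\ell\,\delta_{ab}B_{b'a'}-\delta_{bb'}B_{aa'} .
\]
These matrices can be written down in polynomial time. Apply Lemma~\ref{lem:chain}, and give the states $s_{(i,2n)}$ and $s_{(2n,2n)}$ the numbers $1$ and $2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Sort monomials by sign to write $T_\ell=T_\ell^+-T_\ell^-$, where all coefficients in $T_\ell^+$ and $T_\ell^-$ are nonnegative. Let $K$ be the least integer greater than the sum of the absolute values of all coefficients in all entries of $\vec{z}_0,T_1,\dots,T_L$.

The states are $\top$, $\bot$, one guard per parameter, and the triples $(\ell,u,\sigma)$ with $0\le\ell\le L$, $1\le u\le w$, and $\sigma\in\{1,-1\}$. For $\ell\ge1$ and every $u'$, the state $(\ell,u,\sigma)$ moves
\[
  \text{to }(\ell-1,u',\sigma)\text{ with label }\frac{T_\ell^+(u,u')}{K},
  \qquad
  \text{to }(\ell-1,u',-\sigma)\text{ with label }\frac{T_\ell^-(u,u')}{K}.
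\]
Its remaining probability is divided equally between $\top$ and $\bot$. The state $(0,u,\sigma)$ moves to $\top$ with label $\frac12(1+\sigma\vec{z}_0(u)/K)$ and to $\bot$ with the remaining probability. This pMC is acyclic. It is computable in polynomial time, as its labels require only sums of input terms and division by $K$ or $2K$.

On $(0,1)^m$, a nonzero polynomial with nonnegative coefficients is positive and at most the sum of its coefficients. By the choice of $K$, every nonzero label is therefore positive there, and every triple has transitions to both $\top$ and $\bot$. The labels leaving each state sum to $1$, so all points of $(0,1)^m$ are graph preserving. The guards exclude all other points. Hence the pMC is simple.

Consider the bias $b(s)=2g'_s-1$ of a state $s$. It is $1$ at $\top$ and $-1$ at $\bot$. At any other state it is the average of the biases of the successors, weighted by the labels. We claim that
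\[
  b(\ell,u,\sigma)=\sigma\,\vec{z}_\ell(u)/K^{\ell+1}.
\]
For $\ell=0$ this holds by construction. For $\ell\ge1$ the contributions of $\top$ and $\bot$ cancel, so by induction
\[
  b(\ell,u,\sigma)
  =\sum_{u'}\frac{T_\ell^+(u,u')-T_\ell^-(u,u')}{K}\cdot\frac{\sigma\,\vec{z}_{\ell-1}(u')}{K^\ell}
  =\frac{\sigma\,\vec{z}_\ell(u)}{K^{\ell+1}} .
\]
Take $s_u=(L,u,1)$ and $N=2K^{L+1}$.
\end{proof}

This completes the proof of the main theorem. The application in~\cite[Theorem~4]{epr} is unaffected by the denominator, since it needs only the sign of the derivative.

\begin{corollary}\label{cor:simple}
Monotonicity for simple pMCs has a polynomial-time many-one reduction to the NWR problem for acyclic simple pMCs over the same parameters.
\end{corollary}
\begin{proof}
A simple pMC is monotonically increasing from $i$ in $x_k$ if and only if $\partial g_i/\partial x_k\ge0$ on $(0,1)^m$. As $D^2>0$ there, this is equivalent to $g'_1\ge\frac12$ on $(0,1)^m$, for the pMC $\M'$ of Theorem~\ref{thm:main}. Add a state $s$ to $\M'$ that moves to each of $\top$ and $\bot$ with label $\frac12$, and ask whether $s\trianglelefteq1$.
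\end{proof}

\subsection{Removing the denominator}
A pMC with cycles can have a polynomial derivative even though $D\ne1$. In that case we can replace~\eqref{eq:fl} by a truncated geometric series. This is the idea behind Strassen's elimination of divisions~\cite{strassen}, applied directly to~\eqref{eq:block}.

\begin{theorem}\label{thm:poly}
Let $\M$, $i$, and $k$ be as in Theorem~\ref{thm:main}. There are $N\in\mathbb{N}_{>0}$, $\beta\in\Q$, and an acyclic simple pMC $\M'$ satisfying~\eqref{eq:claim} if and only if $f=\partial g_i/\partial x_k$ is a polynomial. In that case, we can compute such $N$, $\beta$, and $\M'$ of size $|\M|^{O(1)}$. If, in addition, $\M$ is simple, the computation takes polynomial time.
\end{theorem}
\begin{proof}
The condition is necessary because acyclic pMCs have polynomial value functions. Conversely, let $f$ be a polynomial. Choose a point $\vec{a}$ with $D(\vec{a})\ne0$. If $\M$ is simple, take $(\frac12,\dots,\frac12)$. Otherwise, search the grid $\{0,\dots,nd\}^m$, where $d$ is the largest degree of a label. The grid contains such a point since $D$ is nonzero and has degree at most $nd$. All remaining steps take polynomial time.

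We first make the coefficients of~\eqref{eq:block} affine in $\vec{x}$. For each product $x_{j_1}\cdots x_{j_q}y_u$ with $q\ge2$ that occurs in the system, add unknowns $\xi_1,\dots,\xi_q$ and equations $\xi_1=x_{j_1}y_u$, $\xi_2=x_{j_2}\xi_1$, \dots, $\xi_q=x_{j_q}\xi_{q-1}$. Then replace the product by $\xi_q$. We get a square system $E(\vec{x})\tilde{\vec{y}}=\vec{e}_{2n}$ of dimension $R=|\M|^{O(1)}$ whose entries have degree at most $1$. The old unknowns determine the new ones, so $E(\vec{a})$, like $B(\vec{a})$, has trivial kernel, and $\tilde y_i=f$. Since $f\det(E)$ is an entry of $\adj(E)$, we have $\deg(f)<R$.

Put $\vec{c}=E(\vec{a})^{-1}\vec{e}_{2n}$ and $H=\I-E(\vec{a})^{-1}E(\vec{x})$. As $E$ is affine, we have $E(\vec{a}+t(\vec{x}-\vec{a}))=E(\vec{a})(\I-tH)$. Solving the system in formal power series in $t$ gives
\[
  f(\vec{a}+t(\vec{x}-\vec{a}))=\bigl((\I-tH)^{-1}\vec{c}\bigr)_i=\sum_{\ell\ge0}t^\ell\,(H^\ell\vec{c})_i .
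\]
The left-hand side is a polynomial of degree less than $R$ in $t$. We may therefore drop the terms with $\ell\ge R$ and set $t=1$, which yields
\[
  f=\sum_{\ell<R}(H^\ell\vec{c})_i
  =\left(\begin{bmatrix}H&\vec{c}\\0&1\end{bmatrix}^{R-1}\begin{bmatrix}\vec{c}\\1\end{bmatrix}\right)_{\!i}.
\]
Now apply Lemma~\ref{lem:chain} and take $\beta=-N/2$.
\end{proof}

\section{Conclusions}
The identity~\eqref{eq:claim} stated in~\cite{epr} cannot be achieved for all pMCs. It can be achieved once the derivative is multiplied by $\det(\I-A)^2$, and also without this factor when the derivative is a polynomial. In both cases an acyclic simple pMC of polynomial size suffices. The quasi-polynomial bound in~\cite{epr} comes from converting general circuits into branching programs, a step that a linear recurrence makes unnecessary. We have not determined which bounded, non-polynomial derivatives satisfy~\eqref{eq:claim} for some $\M'$ with cycles. Example~\ref{ex:bounded} shows that boundedness alone cannot guarantee such a representation of quasi-polynomial size.

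\end{document}
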